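# The Retraction Complexity of Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Hanneke and Vaughan proved that, in the realizable case, every target in a class of finite VC dimension $d$ can be actively learned with $o(1/\epsilon)$ labels, although the learner may be unable to verify its success. We determine how much of this improvement a learner can certify if it may retract its error bounds. For every $\eta>0$ there is a learner that, on each target and for all sufficiently small $\epsilon$, certifies error $\epsilon$ with $\eta/\epsilon$ labels. It retracts at most $\lfloor d/2\rfloor$ times if it knows the data distribution, and at most $d-1$ times if it has only unlabeled samples. Both numbers are optimal in the worst case over classes, once $\eta$ and the failure probability are small in terms of $d$. Neither number depends on $\eta$, and yet $\eta$ cannot be replaced by $o(1)$. We construct a distribution on the plane under which no learner of linear separators certifies error $\epsilon$ with $o(1/\epsilon)$ labels on every target, even if its bounds need only be correct from some target-dependent time onward.

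## 1 Introduction

An active learner chooses which examples to have labeled, in the hope of needing fewer labels than a passive learner. To profit from this, its user has to decide when to stop paying for labels. It therefore matters both how good the current classifier is and what the learner can say about it.

Balcan, Hanneke and Vaughan [1] discovered that these two questions have different answers. For any class of finite VC dimension and any distribution, an active learner can reach error $\epsilon$ with $o(1/\epsilon)$ labels on every target. A learner that must also supply a valid error bound can need $\Omega(1/\epsilon)$ labels, even for intervals. Hanneke [8] later obtained the $o(1/\epsilon)$ guarantee without knowledge of the distribution. As the discussion in [1] acknowledges, guarantees of this kind do not tell the user when to stop.

There is a wide range between an error bound that is always valid and no error bound at all, and we ask how far the $o(1/\epsilon)$ theorem extends into it. We let the learner announce error bounds, which we call certificates, and occasionally withdraw all those it has announced so far. Certificates that are never withdrawn must be reliable. It turns out that every constant-factor improvement on the $1/\epsilon$ rate can be certified with a number of retractions depending only on the VC dimension, and we find the worst-case value of this number exactly. The unbounded improvement of [1] cannot be certified in general, even in the limit.

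### 1.1 A Simple Example: One Retraction for Intervals

Consider intervals under the uniform distribution on $[0,1]$. The learner requests labels of random points. As long as all the answers are negative, it outputs the empty interval and claims error zero. If a positive point appears, it retracts these claims and runs binary searches for the two endpoints. From then on it reports the total length of the two uncertain regions, which is a correct and exponentially decreasing bound.

If the target has length zero, the initial claims are true. Otherwise a positive point eventually appears, and they are withdrawn. Thus a single retraction removes the $\Omega(1/\epsilon)$ lower bound.

For unions of $k$ intervals, an adversary can repeat the surprise $k$ times, each time with a much shorter interval. This class has VC dimension $2k$. We will see that no class can force retractions at a better exchange rate against a learner that knows the distribution. Against a learner that must estimate the distribution, some classes can force nearly twice as many.

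### 1.2 Our Results

All results concern realizable binary classification. They are asymptotic as $\epsilon\to0$, with the target and the distribution fixed.

- For linear separators in the plane, under one fixed distribution, no learner certifies error $\epsilon$ with $o(1/\epsilon)$ labels on all targets, even if its certificates need only be correct eventually (Theorem 1). The same distribution rules out every common rate $\phi(\epsilon)=o(1/\epsilon)$ for learners without certificates (Corollary 1). The lower bounds of [1, 9] allow the distribution to depend on the rate.
- If the distribution is known, then for every $\eta>0$, certification with $\eta/\epsilon$ labels is possible with $\lfloor d/2\rfloor$ retractions (Theorem 2).
- If the distribution is unknown, $d-1$ retractions suffice (Theorem 3).
- For every $d\ge2$, both counts are necessary for some class of VC dimension at most $d$, provided $\eta\le 1/(12d^2)$ and the failure probability is at most $1/(8d)$ (Theorem 4). So for $d\ge3$, arbitrarily large finite unlabeled samples are not a substitute for knowing the distribution.

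## 2 Background and Notation

Let $C$ be a class of functions $\mathcal X\to\{-1,+1\}$ of VC dimension at most $d$, where $1\le d<\infty$. Let $D$ be a distribution on $\mathcal X$. We make the usual measurability assumption that $\mathcal X$ is a standard Borel space and that $C$ has a jointly Borel parametrization by such a space. Probability measures are completed.

We write $f\triangle g=\{x:f(x)\ne g(x)\}$, $\rho(f,g)=D(f\triangle g)$ and $B(h,r)=\{g\in C:\rho(g,h)\le r\}$. When $h$ is the target, $\mathrm{er}(f)=\rho(f,h)$. The set of points on which some two members of $G$ differ is $\mathrm{DIS}(G)$. A tuple in $\mathcal X^m$ is *shattered* by $G$ if $G$ realizes all $2^m$ labelings of its coordinates. The space $\mathcal X^0$ consists of one point, which every nonempty $G$ shatters.

We use three standard facts, each valid for every distribution.

- **(F1)** With probability $1-\delta$, a sample of size $O((d\log(2/r)+\log(1/\delta))/r^2)$ estimates $\rho(f,g)$ to within $r$ for all $f,g\in C$ simultaneously [14].
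- **(F2)** A subset of $C$ whose pairwise distances exceed $r$ has size bounded by a function of $d$ and $r$ alone [10]. In particular, every $V\subseteq C$ has a countable dense subset $\tilde V$.
- **(F3)** There is a passive algorithm, independent of $D$, whose expected error from $m$ labeled examples is at most $d/(m+1)$ [11].

### 2.1 Certificates and Retractions

A *learner* has access to an i.i.d. sequence of unlabeled examples and to random bits. In round $t=1,2,\ldots$ it reads finitely many further examples and requests at most one label of an example it has read. It then outputs a classifier $h_t$ and a number $\hat\epsilon_t\ge0$, its *certificate*. The certificate is *false* if $\mathrm{er}(h_t)>\hat\epsilon_t$. The failure probability $\delta$ is fixed, and the learner may depend on it.

**Definition 1.** *The* certified sample complexity $S(\epsilon,\delta,h)$ *of a learner is the least $T$, possibly infinite, such that under target $h$,*
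$$\mathbb P\big(\mathrm{er}(h_t)\le\hat\epsilon_t\le\epsilon\big)\ge1-\delta\qquad\text{for all }t\ge T .$$
*The* cost *of the learner on $(C,D)$ is $\sup_{h\in C}\limsup_{\epsilon\to0}\epsilon\,S(\epsilon,\delta,h)$.*

Cost zero means that $S=o(1/\epsilon)$ for every target. Definition 1 requires nothing of the certificates issued before some target-dependent time. The next definition makes the learner accountable for these as well.

**Definition 2.** *A learner may* retract *at the start of any round. The certificate of round $t$* stands *if there is no retraction after round $t$. The learner is* $\delta$-sound *on $(C,D)$ if, for every target and every $t$, the probability that the certificate of round $t$ is false and stands is at most $\delta$.*

For a $\delta$-sound learner that never retracts, $S$ is a verifiable sample complexity in the sense of [1]. The *true sample complexity* of [1] is obtained from Definition 1 by requiring only $\mathrm{er}(h_t)\le\epsilon$. That paper allows a separate algorithm for each label budget $t$. Retractions need a single continuing run, but the results of Section 3 hold in either formulation.

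### 2.2 Earlier Work

The closest work is [1]. Its Lemma 2 splits any VC class into countably many subclasses whose members have boundaries of probability zero. The proof gains one shattered point at each level of a recursion, by making boundaries overlap. Our Lemma 3 develops this idea so as to gain two points per level. The authors also remark that in VC dimension one no decomposition is needed, so that the improvement is verifiable.

Our lower bounds reuse the counting argument of their Appendix A and the recursive choice of a hard target in their Theorem 6. They note that their hard tree can be realized by linear separators. The use of small caps of a convex curve goes back to Dasgupta [5].

Hanneke [8] introduced the probability that a version space shatters a random tuple as a tool in active learning. Goel, Hanneke, Moran and Shetty [7] use thresholds on these probabilities, at descending levels, for sequential prediction with abstention under a known distribution. Theorem 3 borrows both ideas. These probabilities naturally define levels $0,\ldots,d$, and the point of Lemma 4 is that the top level can be omitted.

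Hanneke, Karbasi, Moran and Velegkas [9] classify the asymptotic rates of active learning without certificates. Verification is known to become cheaper given extra resources. Yang, Hanneke and Carbonell [15] obtain self-terminating learners with $o(1/\epsilon)$ labels on average over a known prior, and Beygelzimer et al. [2] use an oracle that searches for counterexamples. Counting retractions is an old idea in inductive inference [3, 13], and statistical versions of verifiability in the limit are studied in [6]. The connection between mind changes and iterated derived sets appears in [12].

## 3 Unbounded Improvements Cannot Be Certified

A *lower halfplane* labels $(u,w)\in\mathbb R^2$ positive exactly when $w<\ell(u)$, where $\ell$ is an affine function. These classifiers form a subclass of the linear separators, of VC dimension two.

**Theorem 1.** *Let $C$ be the class of lower halfplanes. There is a distribution $D$ on $\mathbb R^2$ such that, for every $\delta\in(0,1/2)$ and every learner, even one that knows $D$, some $h\in C$ has $S(\epsilon,\delta,h)\ne o(1/\epsilon)$.*

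No soundness is assumed, so the theorem applies however many retractions are permitted. We begin with the counting argument shared by all our lower bounds.

**Lemma 1.** *Fix a learner, a target $h$, an integer $t$ and disjoint measurable sets $F_1,\ldots,F_N$. There is an index $i$ with the following property. If $g\triangle h\subseteq F_i$ up to a null set, then the runs under $g$ and $h$, on the same examples and random bits, coincide for $t$ rounds with probability at least $1-t/N$.*

*Proof.* Under $h$, at most $t$ of the sets receive a label request in the first $t$ rounds. So some $F_i$ receives one with probability at most $t/N$. When it receives none, the two runs almost surely get the same answers. □

*Proof (Theorem 1).* We place a Cantor set on a parabola, so that lines can cut off arbitrarily small pieces of it. Alongside each such line we then place a very small, very flat copy of the whole configuration.

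**The basic configuration.** Let $K$ be the middle-thirds Cantor set and $\Lambda=\{(u,u^2):u\in K\}$. The letters $I,J$ denote the closed intervals of levels $n\ge1$ in the construction of $K$. Level $n$ has $2^n$ intervals, each of length $3^{-n}$. Let $\nu$ be the distribution on $\Lambda$ that gives mass $2^{-n}$ to the part above each interval of level $n$. With $m_I$ the midpoint of $I$, define
$$\ell_I(u)=u^2-(u-m_I)^2+\tfrac12|I|^2,$$
$$Q_I=\{(u,w):|u-m_I|\le |I|/100,\ \ 0\le w-u^2\le|I|^2\}.$$
The function $\ell_I$ is affine. We claim that every $(u,w)\in\Lambda\cup\bigcup_{J\ne I}Q_J$ satisfies
$$\ell_I(u)-w>|I|^2/8\ \text{ if }u\in I,\qquad \ell_I(u)-w<-|I|^2/8\ \text{ if }u\notin I. \tag{3.1}$$
Indeed, $\ell_I(u)-w=\frac12|I|^2-(u-m_I)^2-(w-u^2)$, and there are three cases.

- The point lies in $\Lambda$ above $I$, or in $Q_J$ with $J\subsetneq I$. Then $u\in I$, and the expression is at least $(\frac12-\frac14-\frac19)|I|^2$.
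- The point lies elsewhere in $\Lambda$, or in $Q_J$ with $J\cap I=\emptyset$. Then $|u-m_I|\ge\frac32|I|$.
- The point lies in $Q_J$ with $J\supsetneq I$. Since $I$ avoids the open middle third of $J$, we have $|u-m_I|\ge\frac12|I|+(\frac16-\frac1{100})|J|\ge0.97|I|$.

In the last two cases $u\notin I$ and the expression is below $-|I|^2/8$. This proves (3.1).

**The copies.** Put $a=|I|^2/100$ and define the invertible affine map
$$T_I(u,w)=\big(m_I+au,\ \ell_I(m_I+au)+a^2w\big).$$
It sends $[0,1]\times[0,2]$ into $Q_I$, which is itself contained in $[0,1]\times[0,2]$. It sends the halfplane below $\ell$ to the halfplane below
$$u\mapsto\ell_I(u)+a^2\,\ell\big((u-m_I)/a\big).$$

Let $\mathcal L$ be the compact family of lower halfplanes with slope and intercept in $[-2,2]$. For a member of $\mathcal L$, the second term above has slope at most $2a$ in absolute value. On $[0,1]$, that term is at most $4a<|I|^2/8$ in absolute value. The slope of $\ell_I$ lies in $[0,2-|I|]$ and its intercept lies in $[-1,1]$. Hence $T_I\mathcal L\subseteq\mathcal L$.

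For a finite, possibly empty, sequence $v=(I_1,\ldots,I_j)$, let $T_v=T_{I_1}\circ\cdots\circ T_{I_j}$ and $\mathcal L_v=T_v\mathcal L$. Writing $vI$ for $v$ followed by $I$, we have $\mathcal L_{vI}\subseteq\mathcal L_v$. Choose positive weights $\mu_v$ with sum one, and set
$$D=\sum_v\mu_v\,(\nu\circ T_v^{-1}),\qquad \Sigma=\bigcup_vT_v\Lambda .$$
Then $D(\Sigma)=1$, $\Sigma=\Lambda\cup\bigcup_IT_I\Sigma$, and $T_I\Sigma\subseteq Q_I$. By (3.1),
$$\text{every member of }T_I\mathcal L\text{ is positive at }(u,w)\in\Sigma\setminus T_I\Sigma\text{ exactly when }u\in I. \tag{3.2}$$
It follows that all members of $\mathcal L_v$ agree on $\Sigma\setminus T_v\Sigma$. To see this, write $v=(I,v')$, split the set as $(\Sigma\setminus T_I\Sigma)\cup T_I(\Sigma\setminus T_{v'}\Sigma)$, and use (3.2) on the first part and induction on the second.

Let $h_v\in\mathcal L_v$ be the image under $T_v$ of the halfplane $\{w<-1\}$. It is negative throughout $T_v\Sigma$. Combining the agreement just proved with the image of (3.2) under $T_v$, we obtain, for every $g\in\mathcal L_{vI}$,
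$$T_v(\Lambda\cap\{u\in I\})\ \subseteq\ (g\triangle h_v)\cap\Sigma\ \subseteq\ F_{v,I}:=T_v(\Sigma\cap\{u\in I\}). \tag{3.3}$$
As $I$ ranges over level $n$, the $2^n$ sets $F_{v,I}$ are disjoint, and the set on the left has probability at least $\mu_v2^{-n}$.

**The hard target.** Suppose $S(\epsilon,\delta,h)=o(1/\epsilon)$ for all $h\in C$. Given $v$, put
$$\epsilon=\mu_v2^{-n}/3,\qquad t=\lfloor(\tfrac12-\delta)2^n\rfloor .$$
Take $n$ so large that $t\ge S(\epsilon,\delta,h_v)$ and that both $t$ and $1/\epsilon$ exceed the length of $v$. Apply Lemma 1 to $h_v$ and the sets $F_{v,I}$ of level $n$, obtaining an interval $I$.

Now let the target be any $g\in\mathcal L_{vI}$. With probability at least $1-\delta-t2^{-n}\ge1/2$, the output in round $t$ satisfies $\rho(h_t,h_v)\le\hat\epsilon_t\le\epsilon$. Since $\rho(g,h_v)\ge3\epsilon$, the error of $h_t$ is then at least $2\epsilon$, and the certificate is false.

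Start from the empty sequence and repeat this step with $vI$ in place of $v$. The nested compact sets $\mathcal L_v$ have a common member $h$. For this target there are arbitrarily late rounds in which the certificate is false with probability at least $1/2>\delta$. Thus $S(\epsilon,\delta,h)=\infty$ for all $\epsilon$, a contradiction. □

**Corollary 1.** *For the pair $(C,D)$ of Theorem 1 and any $\delta\in(0,1/2)$, the following hold.*

*(a) No algorithm that takes $\epsilon$ as input has this property: for every target $h$ there is a function $N_h(\epsilon)=o(1/\epsilon)$ such that, for all sufficiently small $\epsilon$, with probability at least $1-\delta$ the algorithm halts within $N_h(\epsilon)$ requests and has error at most $\epsilon$.*

*(b) For every positive $\phi(\epsilon)=o(1/\epsilon)$ and every algorithm, some target has true sample complexity that is not $O(\phi(\epsilon))$.*

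*Proof.* For (a), repeat the last part of the preceding proof. At $v$, run the algorithm with input $\epsilon$, and take $n$ so large that the assumed guarantee applies to $h_v$ and $t\ge N_{h_v}(\epsilon)$. On the limiting target, the algorithm halts with error at least $2\epsilon$ with probability at least $1/2$, for arbitrarily small $\epsilon$.

For (b), an algorithm with true sample complexity $O(\phi)$ on every target, run with budget $\lceil\sqrt{\phi(\epsilon)/\epsilon}\,\rceil$, would contradict (a). □

## 4 Constant-Factor Improvements with Few Retractions

We now show that every positive cost can be attained with a bounded number of retractions. Both upper bounds use the same learner.

### 4.1 A Generic Learner

The learner keeps a level $j\in\{0,\ldots,k\}$ and assumes that the target is very close to a candidate of that level. In the manner of [4], it concentrates its requests where the surviving candidates disagree. When no candidate survives, it retracts and moves down.

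By (F2), let $M_n\ge1$ bound the size of subsets of $C$ with pairwise distances greater than $4^{-n}$, under all distributions. Set
$$\delta_n=\frac{\delta}{16}2^{-n},\qquad r_n=\frac{\delta}{16M_n}4^{-n},\qquad c=\frac{2d}{\delta}.$$
A *supply* is a procedure that, at stage $n$ and without labels, produces finite sets $H_{n,0},\ldots,H_{n,k}\subseteq C$. It also produces a distance $\hat\rho_n$, which is the probability of disagreement under some distribution.

---

**Algorithm 1.** Start with $j=k$ and store the *trivial pair*, consisting of any classifier and the certificate $1$. In every round, output the stored pair. Stage $n=1,2,\ldots$ lasts $2^{n+1}$ rounds and proceeds as follows.

1. Obtain $\hat\rho_n$ and $H_{n,0},\ldots,H_{n,k}$ from the supply.
2. Request the labels of $2^n$ fresh examples. Let $V_{n,i}$ consist of the members of $H_{n,i}$ consistent with them.
3. If $V_{n,j}=\emptyset$ and $j>0$, retract, store the trivial pair, and decrease $j$ until $V_{n,j}\neq\emptyset$ or $j=0$. If $V_{n,j}$ is now empty, store the trivial pair and wait for the next stage.
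4. Let $G_n$ be a maximal subset of $V_{n,j}$ with pairwise $\hat\rho_n$-distances greater than $4^{-n}$, and let $R_n=\mathrm{DIS}(G_n)$. Let $q_n$ be the frequency of $R_n$ in a fresh unlabeled sample, large enough that $|q_n-D(R_n)|\le4^{-n}$ with probability at least $1-\delta_n$.
5. If $q_n>0$, read fresh examples until $2^n$ of them fall in $R_n$. Request their labels and run the algorithm of (F3). Let $f_n$ equal its output on $R_n$ (any values if $q_n=0$), and the common value of $G_n$ off $R_n$.
6. After the last round of the stage, store $(f_n,e_n)$, where $e_n=c\,q_n2^{-n}+(c+4)4^{-n}$.

---

Step 5 terminates almost surely, because $q_n>0$ almost surely implies $D(R_n)>0$.

**Lemma 2.** *Fix $(C,D)$ and $\beta\ge0$. Suppose that for each target $h$ there are a level $j^*$ and events $E_n$, each determined by the supply at stage $n$ and of probability at least $1-\delta_n$, with the following properties.*

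- **(A1)** *On $E_n$, we have $|\hat\rho_n-\rho|\le r_n$ on $C\times C$, and $H_{n,j^*}$ meets $B(h,r_n)$.*

*Further, on $\bigcap_nE_n$ and for every sequence $\alpha_n\to0$:*

- **(A2)** *For $j>j^*$, the set $H_{n,j}\cap B(h,\alpha_n)$ is empty for all large $n$.*
- **(A3)** *Any sets $G_n\subseteq H_{n,j^*}\cap B(h,\alpha_n)$ with $|G_n|\le M_n$ satisfy $\limsup_nD(\mathrm{DIS}(G_n))\le\beta$.*

*Then Algorithm 1 is $\delta$-sound, retracts at most $k$ times, and has cost at most $8c\beta$.*

The proof is in Appendix A. What remains is to construct supplies with as few levels as possible.

### 4.2 Known Distributions

For $h\in V\subseteq C$, define the *boundary* $\partial_Vh$, essentially as in [1], by
$$U_V(h,r)=\bigcup_{g\in\tilde V:\ \rho(g,h)<r}g\triangle h,\qquad \partial_Vh=\bigcap_{r>0}U_V(h,r).$$
By density, $U_V(h,r)$ contains $g\triangle h$ up to a null set for every $g\in V$ with $\rho(g,h)<r$. So the choice of $\tilde V$ affects only null sets. Fix $\beta>0$ and let
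$$C_0=C,\qquad C_{j+1}=\{h\in C_j: D(\partial_{C_j}h)\ge\beta\}.$$

**Lemma 3.** *(i) Each $C_j$ is closed in $C$ with respect to $\rho$. (ii) If $C_k\ne\emptyset$, then $C$ shatters $2k$ points.*

The proof is in Appendix B. To see where the factor two comes from, suppose that arbitrarily small modifications of $h$ cover a set of positive probability. Choose one modification, and then two typical points of that set which it flips. Much smaller modifications flip either point without the other, so the pair is shattered. The proof arranges for the same pairs to work for all the classifiers produced at earlier levels.

**Theorem 2.** *For every $C$ of VC dimension at most $d$, every $D$ and all $\eta,\delta\in(0,1)$, there is a learner, depending on $D$, that is $\delta$-sound, retracts at most $\lfloor d/2\rfloor$ times, and has cost at most $\eta$.*

*Proof.* Take $k=\lfloor d/2\rfloor$ and $\beta=\eta/(8c)$. Let $\hat\rho_n=\rho$. By (F2), we can choose a finite $H_{n,j}\subseteq\tilde C_j$ having a member within $r_n$ of each element of $C_j$.

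For a target $h$, let $j^*$ be the largest $j$ with $h\in C_j$. Lemma 3(ii) gives $j^*\le k$, and (A1) holds surely. Property (A2) follows from Lemma 3(i). For (A3), fix $r>0$. For large $n$ we have $\mathrm{DIS}(G_n)\subseteq U_{C_{j^*}}(h,r)$. As $r\to0$, the probability of the latter set tends to $D(\partial_{C_{j^*}}h)<\beta$. Lemma 2 now applies. □

Lemma 3 also gives a finite counterpart to the decomposition of [1]. For every $\beta>0$, the sets $C_j\setminus C_{j+1}$ partition $C$ into at most $\lfloor d/2\rfloor+1$ subclasses, within each of which all boundaries have probability less than $\beta$.

For boundaries of probability zero, finitely many subclasses do not suffice even when $d=2$. Given a finite partition of the class in Theorem 1, color each sequence $v$ by the part containing $h_v$. Choose $v$ so that it and its extensions use the fewest colors, and let $V$ be the part containing $h_v$. By minimality, $V$ meets every $\mathcal L_{vI}$. The first coordinate of $D$ has no atoms, so the largest $D(F_{v,I})$ at level $n$ tends to zero. Hence (3.3) gives $D(\partial_Vh_v)\ge\mu_v$.

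### 4.3 Unknown Distributions

The sets $C_j$ depend on features of $D$ at arbitrarily fine scales. We replace them by sets that can be approximated from outside using finite samples. Following [8], let
$$p_j(g,r)=D^j\{z\in\mathcal X^j: B(g,r)\text{ shatters }z\},\qquad p_j(g)=\lim_{r\to0}p_j(g,r).$$

**Lemma 4.** *Let $h\in C$, $0\le j\le d-1$ and $\tau>0$. Let $G_n\subseteq B(h,\alpha_n)$ be finite, with $\alpha_n\to0$. Let $s_n>0$ satisfy $s_n\to0$ and $s_n|G_n|\to0$, and suppose that $p_j(g,s_n)\ge\tau-s_n$ for all $g\in G_n$. Then*
$$\limsup_nD(\mathrm{DIS}(G_n))\le p_{j+1}(h)/\tau .$$
*If $j=d-1$, then $D(\mathrm{DIS}(G_n))\to0$.*

The proof is in Appendix C. The last assertion does not follow from the first, since $p_d(h)$ can be positive. It is what saves one retraction.

**Theorem 3.** *For every $C$ of VC dimension at most $d$ and all $\eta,\delta\in(0,1)$, there is a single learner that retracts at most $d-1$ times and, for every $D$, is $\delta$-sound and has cost at most $\eta$. When $d=1$, it has cost zero.*

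*Proof.* Take $k=d-1$ and $\beta=\eta/(8c)$. At stage $n$, let $\hat\rho_n$ be the empirical distance on a fresh sample. By (F1), we can make the sample large enough that $|\hat\rho_n-\rho|\le r_n$ on $C\times C$ with probability at least $1-\delta_n/2$. Let $H$ contain one member of $C$ for each labeling of this sample that $C$ realizes.

For $g\in H$, put $\hat B(g)=\{f\in C:\hat\rho_n(f,g)\le2r_n\}$. Use a second sample to estimate the probability that $\hat B(g)$ shatters a random $j$-tuple. By Hoeffding's inequality, we can make these estimates accurate to within $r_n$ for all $g\in H$ and $j\le k$, with probability at least $1-\delta_n/2$. Let $H_{n,j}$ consist of those $g\in H$ whose estimate is at least $\beta^j-r_n$. None of this uses knowledge of $D$.

Let $E_n$ be the event that both samples are accurate. On $E_n$ we have $\hat B(g)\subseteq B(g,3r_n)$, and so
$$p_j(g,3r_n)\ge\beta^j-2r_n\qquad\text{for all }g\in H_{n,j}. \tag{4.1}$$
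For a target $h$, let $j^*$ be the largest $j\le d-1$ with $p_j(h)\ge\beta^j$. It exists because $p_0(h)=1$.

For (A1), take $g\in H$ with $\hat\rho_n(g,h)=0$. On $E_n$ we have $\rho(g,h)\le r_n$ and $\hat B(g)\supseteq B(h,r_n)$. The latter inclusion gives $g\in H_{n,j^*}$.

For (A2), suppose $H_{n,j}$ meets $B(h,\alpha_n)$ for infinitely many $n$. By (4.1), $p_j(h,\alpha_n+3r_n)\ge\beta^j-2r_n$ for those $n$. Hence $p_j(h)\ge\beta^j$, and so $j\le j^*$.

For (A3), apply Lemma 4 with $j=j^*$, $\tau=\beta^{j^*}$ and $s_n=3r_n$, noting that $r_nM_n\to0$. If $j^*<d-1$, the upper limit is at most $p_{j^*+1}(h)/\beta^{j^*}<\beta$. If $j^*=d-1$, it is zero.

Lemma 2 gives the first claim. When $d=1$ we always have $j^*=d-1$, so Lemma 2 applies with $0$ in place of $\beta$. □

In particular, VC dimension two is the smallest for which Theorem 1 can hold.

## 5 Lower Bounds

We now show that neither count can be reduced.

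**Theorem 4.** *Let $k\ge1$, $0<\delta\le1/(8k)$ and $0<\eta\le1/(12k^2)$.*

*(a) Let $C$ be the class of unions of at most $k$ intervals, which has VC dimension $2k$, and let $D$ be uniform on $[0,1)$. Every $\delta$-sound learner of cost at most $\eta$ on $(C,D)$ retracts at least $k$ times, with probability at least $1/16$, on some target.*

*(b) There is a class of VC dimension at most $k+1$ with the following property. Every single learner that is $\delta$-sound and has cost at most $\eta$ for all distributions retracts at least $k$ times, with probability at least $1/16$, for some distribution and target.*

Taking $k=\lfloor d/2\rfloor$ in (a) and $k=d-1$ in (b) matches Theorems 2 and 3. Both parts force one retraction at a time.

**Lemma 5.** *Let $k,\delta,\eta$ be as in Theorem 4. Consider a $\delta$-sound learner of cost at most $\eta$ on $(C,D)$ that, under target $h$, retracts at least $j$ times with probability at least $p$. Suppose that for arbitrarily large $N$ there are $g_1,\ldots,g_N\in C$ such that the sets $g_i\triangle h$ are disjoint and each has probability $1/(kN)$. Then under one of these targets the learner retracts at least $j+1$ times with probability at least $p-7/(8k)$.*

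*Proof.* Choose $T$ such that, under $h$, at least $j$ retractions occur by round $T$ with probability at least $p-\delta$. Put $\epsilon=1/(3kN)$ and $t=\lfloor2\eta/\epsilon\rfloor$, with $N$ so large that $t\ge\max\{T,S(\epsilon,\delta,h)\}$. Then $t/N\le6k\eta$. Let $g_i$ be given by Lemma 1.

Under $g_i$, with probability at least $p-2\delta-6k\eta$, there have been $j$ retractions by round $t$ and $\rho(h_t,h)\le\hat\epsilon_t\le\epsilon$. Since $\rho(g_i,h)=3\epsilon$, this certificate is false. The probability that it is false and stands is at most $\delta$. So there are at least $j+1$ retractions with probability at least $p-3\delta-6k\eta\ge p-7/(8k)$. □

*Proof (Theorem 4).* For (a), start with the all-negative target, $j=0$ and $p=1$. At step $j<k$, the target is a union of $j$ intervals inside $[0,j/k)$. Divide $[j/k,(j+1)/k)$ into $N$ equal intervals, and let $g_i$ add the $i$-th of these to the target. After $k$ applications of Lemma 5, the probability is still at least $1/8$.

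For (b), we hide each new interval on a line whose slope encodes all the earlier choices.

**The class.** Let $\mathcal X=\{1,\ldots,k\}\times[0,1)^2$, and call $\{j\}\times[0,1)^2$ *block* $j$. For $s,b\in[0,1)$ and a half-open dyadic interval $I\subseteq[0,1)$, define the segment
$$\sigma_j(s,b,I)=\{(j,\ u,\ (b+su)\bmod 1):u\in I\}.$$
A *history* is a sequence $v=((b_1,I_1),\ldots,(b_j,I_j))$ with $0\le j\le k$. Write $v_{<i}$ for its first $i-1$ entries. Fix a Borel injection $v\mapsto s(v)$ from histories into $[0,1)$. The class consists of the classifiers $h_v$ that are positive exactly on
$$\bigcup_{i\le j}\sigma_i\big(s(v_{<i}),b_i,I_i\big).$$

**Its VC dimension.** Two distinct points of a segment determine $s$ and $b$. Indeed, their horizontal coordinates $u,u'$ differ. If slopes $s$ and $s'$ both fit, then $(s-s')(u-u')$ is an integer of absolute value less than one, so $s=s'$. Either point then determines $b$.

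Suppose a shattered set has two points in block $j$. All $h_v$ that are positive on both have the same $s(v_{<j})$, and hence the same $v_{<j}$. They therefore agree on all earlier blocks, so the set has no points in those blocks. Thus only the lowest occupied block can contain more than one point.

That block cannot contain three points. They would lie on a common segment, and any classifier positive on the outer two would use the same $s$ and $b$, and so be positive on the middle one. Hence the VC dimension is at most $k+1$.

**Forcing retractions.** For $j=0,\ldots,k$ we construct a distribution $D_j$ and a history $v$ of length $j$. The distribution gives each block mass $1/k$ and is uniform on each block after the $j$-th. Under $(D_j,h_v)$, the learner will retract at least $j$ times with probability at least $\pi_j=1-15j/(16k)$. We start with $D_0$ uniform and $v$ empty.

Suppose step $j<k$ is complete. Each round reads only finitely many examples. So there is an $m$ such that, with probability at least $\pi_j-1/(32k)$, the learner makes $j$ retractions while reading at most $m$ examples. With the target fixed at $h_v$, this event depends only on the first $m$ examples and the random bits.

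For $b\in[0,1)^M$, obtain $D^b$ from $D_j$ by replacing its conditional law on block $j+1$ with that of
$$\big(j+1,\ u,\ (b_i+s(v)u)\bmod1\big),$$
where $u\in[0,1)$ and $i\in\{1,\ldots,M\}$ are independent and uniform. Draw $b$ uniformly. Then draw $m$ examples from $D^b$, generating an index $i$ for each example whichever block it falls in. The indices are distinct with probability at least $1-m^2/M$. Conditioned on this, and averaging over $b$, the examples are i.i.d. from $D_j$.

Take $M\ge32km^2$. Then some $b$ with distinct coordinates is such that, under $(D^b,h_v)$, the learner retracts at least $j$ times with probability at least $\pi_j-1/(16k)$. Put $D_{j+1}=D^b$.

Consider the extensions of $v$ by $(b_i,I)$, where $i\le M$ and $|I|=2^{-n}$. These $N=M2^n$ classifiers differ from $h_v$ on disjoint sets, each of $D_{j+1}$-probability $1/(kN)$. By Lemma 5, for one of them the learner retracts at least $j+1$ times with probability at least $\pi_j-\frac1{16k}-\frac7{8k}=\pi_{j+1}$. Finally, $\pi_k=1/16$. □

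## 6 Discussion and Open Questions

The $o(1/\epsilon)$ guarantee of [1] says that active learning eventually improves on the $1/\epsilon$ rate by every constant factor. Each of these improvements, taken separately, can be certified with the same small number of retractions. Taken together they cannot be certified, even asymptotically and even for linear separators in the plane. The interval example shows only the milder obstacle, which one retraction removes.

Knowledge of the distribution also takes on a new role. It is not needed to obtain the improvement [8], but it reduces the worst-case number of retractions from $d-1$ to $\lfloor d/2\rfloor$. As in [1], our upper bounds count only labels. The learners use large unlabeled samples and need not be efficient, and the savings begin at a time that depends on the target and the distribution.

**Open Questions:** We do not know the exact retraction counts for linear separators in $\mathbb R^n$. Our lower bounds take $\delta=O(1/d)$, and the optimal counts for larger $\delta$ remain open. It would also be interesting to know whether the same counts suffice under bounded label noise, where no finite sample refutes a level with certainty.

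# Appendix

## A Proof of Lemma 2

Every retraction lowers the level, so there are at most $k$ retractions.

Fix a target $h$. Let $\alpha_n$ be the supremum of the errors of the members of $C$ that are consistent with the labels from step 2 of stage $n$. By (F1) and the Borel–Cantelli lemma, $\alpha_n\to0$ almost surely. Let $E$ be the event that $\alpha_n\to0$ and that, for every $n$:

- $E_n$ holds;
- a member of $H_{n,j^*}$ closest to $h$, chosen before step 2, is consistent with the labels of that step;
- the estimate $q_n$, if it is computed, is within $4^{-n}$ of $D(R_n)$.

Given $E_n$, the second condition fails with probability at most $2^nr_n\le\delta_n$. Thus $\mathbb P(E)\ge1-3\sum_n\delta_n\ge1-\delta/4$.

On $E$, the set $V_{n,j^*}$ is never empty, so the level never drops below $j^*$. By (A2), it equals $j^*$ from some stage onward.

Say that stage $n$ *fails* if it runs the passive algorithm and the result has error greater than $c2^{-n}$ under $D(\cdot\mid R_n)$. By (F3) and Markov's inequality, each stage fails with probability at most $\delta/2$.

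Suppose that $E$ holds and that stage $n$ ends at level $j^*$ and does not fail. By (A1) and the maximality of $G_n$, some member of $G_n$ is within $4^{-n}+2r_n\le3\cdot4^{-n}$ of $h$. This bounds the error of $f_n$ outside $R_n$. Its error inside $R_n$ is at most $c2^{-n}(q_n+4^{-n})$ if $q_n>0$, and at most $4^{-n}$ if $q_n=0$. In either case,
$$\mathrm{er}(f_n)\le e_n. \tag{A.1}$$

**Soundness.** Trivial certificates are never false, and stage 1 issues only these. Consider a round $t$ of stage $n+1$ in which the output is not the trivial pair. The output is then $(f_n,e_n)$, and no retraction has occurred since this pair was stored. On $E$, if stage $n$ ended above level $j^*$, a retraction occurs after round $t$. So by (A.1), the certificate can be false and stand only if $E$ fails or stage $n$ fails. This has probability at most $3\delta/4$.

**Cost.** On $E$, property (A3) gives $\limsup_n2^ne_n\le c\beta$. For all large $n$, the output throughout stage $n+1$ is $(f_n,e_n)$, and the rounds of that stage satisfy $t<2^{n+3}$. Hence $\limsup_tt\hat\epsilon_t\le8c\beta$ on $E$. Together with (A.1), this shows that for every $\eta>8c\beta$,
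$$\liminf_{t\to\infty}\mathbb P\big(\mathrm{er}(h_t)\le\hat\epsilon_t\le\eta/t\big)\ge1-3\delta/4 .$$
Therefore $S(\epsilon,\delta,h)\le\max\{T,\lceil\eta/\epsilon\rceil\}$ for some finite $T$ independent of $\epsilon$. The cost is thus at most $8c\beta$. □

## B Proof of Lemma 3

**Part (i).** We use induction on $j$. Let $h\in C$ be a limit of members of $C_{j+1}$. Then $h\in C_j$, since $C_j$ is closed. If $g\in C_{j+1}$ and $\rho(g,h)<r$, then
$$U_{C_j}(g,r)\subseteq U_{C_j}(h,2r)\cup(g\triangle h).$$
Hence $D(U_{C_j}(h,2r))\ge\beta-\rho(g,h)$. Letting $g\to h$ and then $r\to0$ gives $h\in C_{j+1}$.

**Part (ii).** We first record which tuples can be flipped by a succession of ever smaller modifications. For $g\in C_j$, define $\Gamma_j(g)\subseteq\mathcal X^j$ by $\Gamma_0(g)=\mathcal X^0$ and, for $j\ge1$,
$$\Gamma_j(g)=\bigcap_{r>0}\ \bigcup_{f\in\tilde C_{j-1}:\ \rho(f,g)<r}(f\triangle g)\times\Gamma_{j-1}(f). \tag{B.1}$$
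These sets are measurable, and $D^j(\Gamma_j(g))\ge\beta^j$. Indeed, by induction, the union in (B.1) has a section of measure at least $\beta^{j-1}$ at each first coordinate in $U_{C_{j-1}}(g,r)$. Those first coordinates have probability at least $\beta$, and the unions decrease as $r\to0$.

Suppose $h\in C_k$. For $i=0,\ldots,k$ we construct a finite nonempty set $G\subseteq C_{k-i}$ with two properties:

- **(I)** the tuples in $\mathcal X^{2i}$ shattered by $G$ have positive measure;
- **(II)** the set $\bigcap_{g\in G}\Gamma_{k-i}(g)$ has positive measure.

For $i=0$, take $G=\{h\}$. Property (I) for $i=k$ will prove the lemma.

Assume $G$ has been constructed for some $i<k$, and put $j=k-i$. Let $\sigma>0$ be the measure in (I), and choose $r_0>0$ with $8i|G|r_0<\sigma$. We will give each $g\in G$ four children $g^{11},g^{10},g^{01},g^{00}\in\tilde C_{j-1}$, all within $r_0$ of $g$. The superscripts will indicate which of two new points the child flips.

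*Flipping both points.* Start with $E=\bigcap_{g\in G}\Gamma_j(g)\subseteq\mathcal X\times\mathcal X^{j-1}$, and treat the members $g$ of $G$ in turn. The countably many rectangles in (B.1) with $r=r_0$ cover $E$, so one of them meets $E$ in positive measure. Let $g^{11}$ be the corresponding $f$, and replace $E$ by its intersection with that rectangle.

After all $g$ have been treated, define
$$W=\{(y,y',z):(y,z)\in E\text{ and }(y',z)\in E\}.$$
By the Cauchy–Schwarz inequality, $D^{j+1}(W)\ge D^j(E)^2>0$. For every triple in $W$ and every $g\in G$, the child $g^{11}$ differs from $g$ at both $y$ and $y'$, and $z\in\Gamma_{j-1}(g^{11})$.

We choose the remaining children one at a time, shrinking $W$ after each choice while keeping its measure positive. For each choice, fix $0<r<\min\{r_0,D^{j+1}(W)/2\}$, using the current $W$. Enumerate the classifiers $f\in\tilde C_{j-1}$ with $\rho(f,g)<r$.

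*Flipping one point.* For $(y,z)\in E$, let $f_{y,z}$ be the first $f$ in the enumeration with $y\in f\triangle g$ and $z\in\Gamma_{j-1}(f)$. It exists by (B.1). Since $f_{y,z}$ does not depend on $y'$, the triples in $W$ with $y'\in f_{y,z}\triangle g$ have measure at most $r$. Discard them. On the rest of $W$, the function $f_{y,z}$ takes countably many values, so it is constant on a subset of positive measure. Call this value $g^{10}$, and replace $W$ by that subset. Choose $g^{01}$ in the same way, with $y$ and $y'$ exchanged.

*Flipping neither point.* For each $z$ occurring in $E$, let $f_z$ be the first $f$ in the enumeration with $z\in\Gamma_{j-1}(f)$. The triples in $W$ with $y$ or $y'$ in $f_z\triangle g$ have measure at most $2r$. Discard them, and pass to a subset of positive measure on which $f_z$ is constant. Call this value $g^{00}$.

Let $G'\subseteq C_{j-1}$ be the set of all the children. Let $Y\subseteq\mathcal X^2$ be the set of pairs that, for every $g\in G$, are shattered by the four children of $g$. The final set $W$ satisfies
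$$W\subseteq Y\times\bigcap_{f\in G'}\Gamma_{j-1}(f).$$
Both factors therefore have positive measure, which gives (II) for $G'$.

Let $Z\subseteq\mathcal X^{2i}$ be the set of tuples that are shattered by $G$ and on which every child agrees with its parent. Its measure is at least $\sigma-2i\cdot4|G|\cdot r_0>0$. Every tuple in $Z\times Y$ is shattered by $G'$: choose a parent with the desired labels on the first $2i$ coordinates, and then its child with the desired labels on the last two. This gives (I) for $G'$ and completes the induction. □

## C Proof of Lemma 4

Put $R_n=\bigcup_{g\in G_n}g\triangle h$, a set that contains $\mathrm{DIS}(G_n)$. For $z\in\mathcal X^j$, let $G_n(z)$ consist of those $g\in G_n$ for which $B(g,s_n)$ shatters $z$, and let $R_n(z)=\bigcup_{g\in G_n(z)}g\triangle h$. Each point of $R_n$ belongs to $R_n(z)$ for a set of $z$ of measure at least $\tau-s_n$. By Fubini's theorem,
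$$\int D(R_n(z))\,dD^j(z)\ge(\tau-s_n)\,D(R_n). \tag{C.1}$$

Fix $z$. For each $n$ and each $g\in G_n(z)$, choose a set $F_{n,g}\subseteq B(g,s_n)$ of $2^j$ classifiers that shatters $z$. Let $A_{n,g}$ be the set on which *all* members of $F_{n,g}$ differ from $h$. Let $A'_{n,g}$ be the set on which *some* member does. Put $Y_n=\bigcup_{g\in G_n(z)}A_{n,g}$. Outside a set of probability at most $2^js_n$, all members of $F_{n,g}$ agree with $g$. Consequently,
$$D(A'_{n,g})\le\alpha_n+2^js_n,\qquad D(Y_n)\ge D(R_n(z))-2^j|G_n|s_n. \tag{C.2}$$

**Adding one point.** If $G_n(z)\ne\emptyset$, choose $g_0\in G_n(z)$. For $y\in A_{n,g}\setminus A'_{n,g_0}$, the set $F_{n,g}\cup F_{n,g_0}$ shatters $(y,z)$, and it lies in $B(h,\alpha_n+s_n)$. By (C.2), the points $y$ for which this ball shatters $(y,z)$ have probability at least $D(R_n(z))-o(1)$, uniformly in $z$. The same bound is trivial if $G_n(z)=\emptyset$. Integrating over $z$ and using (C.1) gives
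$$p_{j+1}(h,\alpha_n+s_n)\ge(\tau-s_n)D(R_n)-o(1).$$
Letting $n\to\infty$ proves the first assertion.

**Adding two points.** Suppose $\limsup_nD(R_n)>0$. By (C.1) and the reverse Fatou lemma, some $z$ has $\limsup_nD(R_n(z))>0$. Fix this $z$, together with the countably many sets defined for it above. By (C.2), the set $Y_\infty$ of points lying in infinitely many $Y_n$ has positive probability. It is covered by the sets $A_{n,g}$, so there is a pair $(n_1,g_1)$ for which $A=Y_\infty\cap A_{n_1,g_1}$ has positive probability.

Consider a pair $(y,y')\in A^2$.

- All members of $F_{n_1,g_1}$ differ from $h$ at both points.
- The point $y$ lies in sets $A_{n,g}$ with arbitrarily large $n$, and the probabilities of the corresponding sets $A'_{n,g}$ tend to zero. So almost every $y'$ avoids one of those sets $A'_{n,g}$. All members of that $F_{n,g}$ differ from $h$ at $y$ and agree with $h$ at $y'$.
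- For almost every pair, the same holds with $y$ and $y'$ exchanged.
- Almost every pair has both its points outside some $A'_{n,g}$. All members of that $F_{n,g}$ agree with $h$ at both points.

By Fubini's theorem, some pair in $A^2$ has all four properties. Every $F_{n,g}$ shatters $z$, so $C$ shatters the $(j+2)$-tuple $(y,y',z)$. This is impossible when $j=d-1$, and hence $D(R_n)\to0$ in that case. □
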